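# The Price of Minimizing Error and Stopping Early in MDL for Boolean Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Description Length (MDL) principle is a standard way to choose the number of factors in a Boolean matrix factorization. The method of Miettinen and Vreeken takes two shortcuts. At each order it minimizes the error instead of the description length, and it stops once the length has not improved for $c$ steps. We ask how much these shortcuts lose when every subproblem is solved exactly. We consider $n$-by-$n$ data, and factorizations with at most $n$ factors that get at least half of the entries right.

For all six of their encodings, the worst-case loss from minimizing error is a factor of $\Theta(\sqrt{n/\log n})$, provided every order is tried and ties are broken ideally. For their recommended encoding and $c\le\sqrt n/\log^3 n$, early stopping can lose a factor of $\Omega(n/((c+\log n)\log^3 n))$, even when the shortest description is found at each order. For polylogarithmic $c$ this is tight up to polylogarithmic factors.

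For the recommended encoding we also determine the limiting shapes of description length as a function of the order. For shortest descriptions, the continuous shapes are exactly the non-increasing ones. For minimum-error factorizations, every continuous shape occurs.

**Keywords:** Boolean Matrix Factorization, Model Order Selection, Minimum Description Length, Early Stopping, Lower Bounds

## 1 Introduction

Binary data is often summarized by a few overlapping tiles, each a group of rows that share a group of columns. Boolean matrix factorization (BMF) looks for such tiles. More tiles fit better, so one has to decide how many to keep. Miettinen and Vreeken (2012) let compression decide: the best factorization is the one that, together with its errors, takes the fewest bits.

Their search does not optimize this score directly. It builds a low-error factorization of each order and scores it afterwards. The resulting curves looked nearly convex in their experiments, so they stop after $c$ orders without improvement, and they suggest binary search as an alternative. They leave direct optimization of the score for future work.

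The natural way to improve this method is to give it a better factorization algorithm. In this paper we determine how far that can go, by giving it a perfect one. Throughout, the data is $n$-by-$n$, and we compare with the shortest factorization that has at most $n$ factors and errs on at most half of the entries. We prove three results.

First, scoring the minimum-error factorizations of all orders, with ideal tie-breaking, always comes within a factor $O(\sqrt{n/\log n})$ of the optimum. An explicit matrix shows that this is tight up to a constant. Both bounds hold for all six encodings of Miettinen and Vreeken (Theorem 1).

Second, optimizing the score directly does not rescue early stopping. Under the recommended Typed XOR DtM encoding, for every $c\le\sqrt n/\log^3n$, there is a matrix whose best description at order 1 takes $\Theta(n^2)$ bits and beats the next $c$ orders. Yet the matrix has an exact factorization of only $O(n(c+\log n)\log^3n)$ bits (Theorem 2).

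Third, the same encoding imposes no convexity. After rescaling, the curve of shortest descriptions can approach any continuous non-increasing function, and the curve of minimum-error factorizations can approach any continuous non-negative function (Theorem 3).

Sections 2 to 4 cover related work, notation and the encodings. Sections 5, 6 and 7 prove the three results. We discuss their scope in Section 8 and conclude in Section 9.

## 2 Related Work

MDL for BMF was proposed by Miettinen and Vreeken (2011, 2012, 2014), who combine it with the Asso algorithm (Miettinen et al., 2008). They prove that one of their encodings is NP-hard to minimize when a factor matrix is given, and they support the two shortcuts by experiments. Later algorithms target a description length directly (Lucchese et al., 2014; Karaev et al., 2015; Hess et al., 2017; Makhalova and Trnecka, 2019).

The survey of Miettinen and Neumann (2020) notes that the practical algorithms have no approximation guarantees, and that bad examples for greedy heuristics are easy to build. Our lower bounds do not exploit greediness or limited running time. Approximation schemes exist for the error at a fixed order (Ban et al., 2019; Fomin et al., 2020), but they do not address description length.

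Closest to Theorem 1 is the result of Miettinen (2010) that sparse matrices have sparse exact factorizations of minimum order. That result compares the factors with the data, whereas we compare them with the best description of any order. We know of no earlier worst-case ratio for either shortcut.

Theorem 3 is modeled on the theorem of Vereshchagin and Vitányi (2004) that Kolmogorov's structure function takes all possible shapes. Their models are arbitrary finite sets, priced by Kolmogorov complexity. Ours are unions of rectangles under a fixed practical code, which calls for different constructions.

We borrow several standard ideas. Section 5 uses a weighted isolation-set argument (see Monson et al., 1995). The matrix of Section 6 is a random intersection matrix, motivated by the lower bound of Babai et al. (1986) for set disjointness. Its analysis uses the smallest-last ordering of Matula and Beck (1983) and counting in the style of the no-hypercompression inequality (see Grünwald, 2007). Section 7 uses a packing argument in the style of the Johnson bound.

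## 3 Notation

Let $\mathbf A$ be an $n$-by-$n$ Boolean matrix. A *line* is a row or a column. A factorization $H=(\mathbf B,\mathbf C)$ of *order* $k$, where $1\le k\le n$, is identified with $k$ rectangles $S_i\times T_i$, its *factors*. Factors may be empty. Their union $M$ is the set of *covered* entries. There are $e^+$ uncovered ones and $e^-$ covered zeros, and $\mathrm{err}(H)=e^++e^-$. We write $\mathrm{err}_k$ for the least error at order $k$, and call a factorization that attains it *error-optimal*.

A set $S\subseteq[n]$ is *wide* if $|S|>n/2$, and *narrow* otherwise. We let $S^\circ$ be $S$ if it is narrow, and its complement if it is wide.

Logarithms have base 2, we read $\log0$ as 0, and $h$ is the binary entropy function. We often use
$$b\log\frac ab\le\log\binom ab\le a\,h(b/a)\le b\log\frac{\mathrm ea}b,\qquad \sum_{i\le b}\binom ai\le\Big(\frac{\mathrm ea}b\Big)^b .$$

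A line *copies* another by joining exactly the same factors. In an error-optimal factorization, equal rows have equally many errors, since otherwise one could copy the other. The same holds for columns, and zero lines have no errors.

## 4 MDL for BMF

### 4.1 The encodings, a brief primer

The description length is
$$L(\mathbf A,H)=L_0+2k\log n+F(H)+R(H),$$
where $L_0=O(\log n)$ depends only on $n$. For **Typed XOR DtM**,
$$F(H)=\sum_{i=1}^k\left(\log\binom n{|S_i|}+\log\binom n{|T_i|}\right),$$
$$R(H)=\log|M|+\log(n^2-|M|)+\log\binom{|M|}{e^-}+\log\binom{n^2-|M|}{e^+}.$$

Naïve XOR DtM instead has $R(H)=\log n^2+\log\binom{n^2}{\mathrm{err}(H)}$. Typed XOR and Naïve XOR arise from these two by replacing each $\log\binom ab$ with $a\,h(b/a)$. Naïve Indices and Naïve Factors use the latter form of $F$ and have $R(H)=\Theta((\mathrm{err}(H)+1)\log n)$.

The XOR encodings do not distinguish $\mathbf A$ from its complement. To exclude factorizations that model the zeros instead of the ones, we call $H$ *proper* if $\mathrm{err}(H)\le n^2/2$. Error-optimal factorizations are always proper.

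### 4.2 Two curves

Let $f(k)$ be the least length of a proper factorization of order $k$, and let $g(k)$ be the least length of an error-optimal one. Thus $f\le g$. We put $\mathrm{OPT}=\min_kf(k)$.

*Early stopping with patience $c$* scans $k=1,2,\dots$ until $c$ consecutive orders bring no improvement, and returns the best factorization seen.

## 5 Minimizing the Error

**Theorem 1.** *The following hold for each of the six encodings.*

*(a) Every $n$-by-$n$ matrix satisfies $\min_kg(k)=O(\sqrt{n/\log n})\cdot\mathrm{OPT}$.*

*(b) For every large even $n$ there is a matrix with $\mathrm{OPT}=O(n\log n)$ and $g(k)=\Omega(n^{3/2}\sqrt{\log n})$ for all $1\le k\le n$.*

### 5.1 The upper bound

Write $W=\mathrm{OPT}$. There is a factorization $H^*$ whose error, and whose binomial cost $F$, are both at most $W$. For the untyped encodings, a shortest proper factorization has this property.

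For the typed encodings, $R$ is at least the number of minority entries inside $M$ plus the number outside $M$. By properness, we cannot have both a strict majority of zeros inside $M$ and a strict majority of ones outside. Hence the shortest proper factorization, the empty rectangle, or the full rectangle serves as $H^*$.

**Lemma 1.** *For every integer $1\le\theta\le n/2$ there is an order $k$ with*
$$k\le3+\frac W{\theta\log(n/\theta)}\qquad\text{and}\qquad \mathrm{err}_k\le W+\frac{\theta W}{\log(n/\theta)}.$$

*Proof.* Keep the factors of $H^*$ with $|S_i^\circ|>\theta$ or $|T_i^\circ|>\theta$. Each costs at least $\theta\log(n/\theta)$ bits. The other factors satisfy $\sum(|S_i^\circ|+|T_i^\circ|)\le W/\log(n/\theta)$. We replace them by at most three factors.

- Drop those with two narrow sides. This changes at most $\theta\sum|T_i^\circ|$ entries.
- Replace those with $S_i$ wide and $T_i$ narrow by $[n]\times\bigcup T_i$. This changes at most $\sum|S_i^\circ||T_i^\circ|\le\theta\sum|T_i^\circ|$ entries. Treat the transposed type likewise.
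- Replace those with two wide sides by $(\bigcup S_i)\times(\bigcup T_i)$. If $S_1\times T_1$ is one of them, every changed entry lies in a line of $S_1^\circ$ or $T_1^\circ$. Each line of the new rectangle belongs to one of the old ones, so it has at most $\theta$ changed entries.

In total at most $\theta W/\log(n/\theta)$ entries change. If more than $n$ factors remain, use $k=n$, for which the error is zero. ∎

**Lemma 2.** *For every $k$, we have $g(k)=O(k\min\{n,W\log n\}+\mathrm{err}_k\log n)$.*

*Proof.* The rows that lie in no $S_i^\circ$ of $H^*$ and contain no error of $H^*$ are equal to each other. These are all but at most $2W$ rows, and the same holds for columns.

In an error-optimal factorization, let all these rows copy one of them, and then do the same for the columns. The result is still error-optimal, and each side $S$ has $|S^\circ|\le2W$. Each factor therefore costs $O(\min\{n,W\log n\})$ bits, and each error costs $O(\log n)$. ∎

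*Proof of Theorem 1(a).* Take $\theta=\lceil\sqrt{n/\log n}\rceil$, so that $\log(n/\theta)=\Theta(\log n)$. The two lemmas give an order with
$$g(k)=O\Big(W\log n+\frac{nW}{\theta\log n}+\theta W\Big)=O(\theta W).\qquad∎$$

### 5.2 The lower bound

We build a matrix in which saving a single factor is very expensive in bits, and in which a saved factor can always be used to remove an error.

Let $\theta=\lceil\sqrt{n/\log n}\rceil$ and $r=\lfloor n/(10\theta)\rfloor$. The $n/2$-by-$n/2$ matrix $\mathbf G$ has $2r$ square all-ones *blocks* $I_i\times J_i$ on disjoint lines. The first $r$ blocks are *large*, with side $2\theta$. The others are *small*, with side $\theta$. A set $U$ of $2r\theta$ further rows has ones exactly in the columns $V=J_1\cup\dots\cup J_r$. All other entries are zero. Put
$$\mathbf A=\begin{pmatrix}\mathbf G&\mathbf I\\ \mathbf I&\mathbf 0\end{pmatrix},$$
where $\mathbf I$ is the identity matrix.

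**Example 1.** The $2r$ blocks and $U\times V$ cover $\mathbf G$ exactly and leave $n$ errors in $\mathbf A$. This takes $O(n\log n)$ bits. We can save one factor by dropping $U\times V$ and replacing each large block with the *tall* factor $(I_i\cup U)\times J_i$. The error is unchanged, but each tall factor costs $\Theta(n)$ bits. ◊

*Proof of Theorem 1(b).* Example 1 bounds OPT. Both $rn$ and $r\theta^2\log n$ are $\Theta(n^{3/2}\sqrt{\log n})$. We show that every error-optimal $H$ costs at least a constant times one of them.

*Normal form.* Remove from all factors each column outside $\mathbf G$ that contains an error, and then each such row. The error does not increase. Our lower bounds on $F$ will use only which lines of $\mathbf G$ a factor contains or omits, so they also apply to the original $H$.

Call a line of $\mathbf G$ *starred* if its one in an identity block is now covered. A factor covering that one lies entirely within the line. Choose one such factor as the line's *star*. Let there be $q$ stars, and call the other $j=k-q$ factors *inner*. The error is $n-q+e_G$, where $e_G$ counts the errors in $\mathbf G$.

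Conversely, we may star any lines, covering them exactly, and factorize the rest of $\mathbf G$ in any way. By optimality, starred lines therefore have no errors, and the inner factors are error-optimal for the rest of $\mathbf G$.

*Claim: if $q>0$, then $e_G=0$.* Call $U$, each $I_i$ and each $J_i$ a *class*. Every class has at least $\theta\ge3$ lines, and its unstarred lines have equally many errors. We can clear a class of errors, creating no new ones, by removing it from the inner factors and giving it one factor of its own.

Giving up a star costs one error. So a class with both a star and an error has exactly one error, and hence exactly one unstarred line.

Suppose $(x,y)$ is an error in $\mathbf G$. If the classes of $x$ and $y$ both have stars, move a star from the class of $y$ to $x$, and let the column that lost its star copy $y$. This lowers the error, a contradiction.

Otherwise one of the two classes has no star, and so it has at least $\theta$ errors. We can free a factor to clear it at a cost of at most two errors. Pick any star.

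- If its line is zero in $\mathbf G$, drop the star.
- If its class has a second star, replace both by one factor for the class.
- Otherwise its class has at least two unstarred lines, so it has no errors. Drop the star and let its line copy one of them.

Again the error falls. This proves the claim.

*Case 1: $e_G=0$.* Within $\mathbf G$, every factor is an all-ones rectangle. A factor that meets block $i$ thus has no column of another block.

Let $d=\min\{r,\lfloor q/\theta\rfloor\}$. With $q$ stars we could star all rows of $d$ small blocks, and cover the rest of $\mathbf G$ exactly with $2r-d$ factors, using the tall ones. If $j>2r-d$, then $q<n$, and a spare factor could star one more line. Hence $j\le2r-d$.

If $q\ge r\theta$, then $j\le r$, so at least $r$ blocks are covered by stars alone. A star that covers $s\le2\theta$ entries of a block has a side that contains $s$ lines and omits at least $s$ lines. It costs at least $s\log(n/(2\theta))$ bits. Hence $F(H)=\Omega(r\theta^2\log n)$.

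If $q<r\theta$, note that a block needs its own inner factor unless all its rows or all its columns are starred. That takes $\theta$ stars for a small block and $2\theta$ for a large one. Since $q<(d+1)\theta$ and $j\le2r-d$, exactly $d$ blocks are starred in this way, all of them small. The inner factors correspond one-to-one to the other blocks.

Each large block thus has an unstarred column, and only one inner factor contains it. That factor must contain all unstarred rows of $U$, of which there are at least $r\theta$. It omits the $r\theta$ rows of the small blocks. As $r\theta=\Theta(n)$, we get $F(H)=\Omega(rn)$.

*Case 2: $e_G>0$.* Now $q=0$, and $k<2r$ by Example 1. Pick $x_i\in I_i$ and $y_i\in J_i$ independently and uniformly, and give the entry $(x_i,y_l)$ weight $|I_i||J_l|$. The expected weight of the sampled errors is the number of errors between block rows and block columns.

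Assign each block whose entry $(x_i,y_i)$ is covered to one factor covering that entry. Among the blocks assigned to a factor, choose a largest as its *leader*. Consider a block $i$ that is not a leader. Either $(x_i,y_i)$ is an error, of weight $|I_i|^2$, or the block shares a factor with a leader $l$. In the second case $(x_i,y_l)$ and $(x_l,y_i)$ are errors, of total weight at least $2|I_i|^2$. No error is counted twice. Every sample therefore has error weight at least $(2r-k)\theta^2$.

If $k\le r$, then $\mathrm{err}_k\ge r\theta^2$. The single factor $U\times V$ shows that $\mathrm{err}_k=O(n^{3/2})$. So $|M|$ and $n^2-|M|$ are both $\Theta(n^2)$, and every encoding has $R(H)=\Omega(r\theta^2\log n)$.

If $k>r$, the tall factors and $k-r$ small blocks achieve $e_G=(2r-k)\theta^2$. Hence the rows of $U$ have no errors in $\mathbf G$, and equality holds in every sample. Equality forces $k$ leaders, including all large blocks, and no covered entry in any $I_i\times J_l$ with $i\ne l$. So for each large block exactly one factor has columns in $J_i$. It must contain $U$, and it omits the rows of the small blocks. Again $F(H)=\Omega(rn)$. ∎

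## 6 Stopping Early

From now on the encoding is Typed XOR DtM.

**Theorem 2.** *For every large $n$ and every $1\le c\le\sqrt n/\log^3n$, there is an $n$-by-$n$ matrix with $g(1)=f(1)=\Theta(n^2)$ and*
$$f(k)=f(1)+2(k-1)\log n\qquad(1\le k\le c+1),$$
*which has an exact factorization of length $O(n(c+\log n)\log^3n)$.*

Early stopping on either curve thus returns order 1, and loses a factor of $\Omega(n/((c+\log n)\log^3n))$. The matrix is a dense block surrounded by zeros. The block is a union of cheap rectangles, but $c+1$ rectangles cannot expose enough of its zeros to pay for themselves.

### 6.1 A block whose zeros are hard to expose

Let $P$ be a sufficiently large absolute constant, and put $m=\lfloor n/P\rfloor$, $p=n/m$ and $\eta=1/\log m$. Further, let
$$\ell=\lceil128(c+4\log m)\log m\rceil,\quad\Delta=128\ell,\quad q=\lceil6\Delta/\eta\rceil,\quad a=\lceil q\ln4\rceil,$$
and write $\Lambda(u)=u\log(\mathrm em^2/u)$, with $\Lambda(0)=0$.

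**Lemma 3.** *There is an $m$-by-$m$ matrix $\mathbf G$ with the following properties.*

*(i) Its ones are a union of $aq$ rectangles, and each line belongs to $a$ of them.*

*(ii) Every line has $(1/4+o(\eta))m$ zeros.*

*(iii) Suppose at most $c+1$ rectangles, of sizes $s_i$-by-$t_i$, leave $u_0$ zeros and $u_1$ ones uncovered. Put $F_0=\sum_i\big(\log\binom m{s_i}+\log\binom m{t_i}\big)$. Then*
$$u_0\le7u_1+\min\left\{2m\Delta,\ \frac{F_0+\Lambda(u_1)+m}{2(1-\eta)}\right\}.$$

*Proof.* Give each line an independent uniform word in $[q]^a$. An entry is 1 if the words of its row and column agree in some position. Each pair of a position and a letter defines a rectangle, which gives (i). Given the word of a line, its entries are independent, and each is zero with probability $(1-1/q)^a=1/4+O(1/q)$. Hoeffding's inequality gives (ii) with probability $1-o(1)$.

*Near independence.* Call a collection of words *spread* if any $j\le\Delta$ of them contain at least $(1-\eta)ja$ distinct position–letter pairs. Among $j$ fixed words, each letter repeats an earlier one in its position with conditional probability at most $\Delta/q$. So they violate the condition with probability at most $(\mathrm e\Delta/(\eta q))^{\eta ja}\le2^{-\eta ja}$. As $\eta a\ge6\Delta$, a union bound shows that all $2m$ words are spread with probability $1-o(1)$.

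Reveal the words in any fixed order. If those revealed so far are spread, the next line has zeros against $j\le\Delta$ prescribed earlier lines with conditional probability at most
$$\exp(-(1-\eta)ja/q)\le4^{-(1-\eta)j}.\tag{6.1}$$
All probabilities below refer to events intersected with the event that the words are spread, so bounds of this kind may be multiplied.

*Bad lines.* Fix the rectangles, and view the uncovered entries as edges of a bipartite graph on the lines. Fix also a sequence of distinct lines. Let $d_i$ count the edges from the $i$th line to earlier ones. Call this line *bad* if $d_i\ge4\ell$ and at least $3d_i/4$ of these edges are zeros. Counting all-zero $\ell$-subsets of the edges with (6.1), the conditional probability of being bad is at most
$$4^{-(1-\eta)\ell}\binom{d_i}{\ell}\Big/\binom{\lceil3d_i/4\rceil}{\ell}\le4^{-(1-\eta)\ell}\,2^\ell\le2^{-\ell/2}.$$

There are at most $(2m\cdot2^{c+1})^i$ ways to choose a sequence of $i$ lines and their memberships in the rectangles, and $2^i$ ways to choose which are bad. Put $\beta=\eta/64$. The probability that some choice has more than $\beta i$ bad lines is at most
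$$(m\,2^{c+3-\beta\ell/2})^i\le(8/m^3)^i.$$
With probability $1-o(1)$, this happens for no $i$.

*The dense part.* Given the rectangles, order all $2m$ lines from last to first by repeatedly removing a line of minimum degree. Break ties by a fixed rule, so that the order does not depend on $\mathbf G$. Then $d_i\le2(d_1+\dots+d_i)/i$.

Let $i^*$ be the last index with $d_i\ge\Delta$, or 0 if there is none. The *core* consists of the edges among the first $i^*$ lines. Its size $N$ is at least $\Delta i^*/2$.

The $s$th bad line in the core has index at least $s/\beta$, so it has $d_i\le2\beta N/s$. Bad lines therefore account for at most $2\beta N(1+\ln2m)\le N/16$ core edges. Lines with $d_i<4\ell$ account for at most $4\ell i^*\le N/16$. Hence at most $3N/4+N/8=7N/8$ core edges are zeros. The core thus contains at most $7u_1$ zeros.

*The sparse part.* There are at most $2m\Delta$ edges outside the core. By (6.1), a prescribed set of $u$ of them is all zero with probability at most $2^{-2(1-\eta)u}$.

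The number of rectangles, their sizes and $u_1$ can be chosen in $2^{o(m)}$ ways. The rectangles can then be chosen in $2^{F_0}$ ways, and the uncovered ones outside the core in at most $2^{\Lambda(u_1)}$ ways. These choices determine the uncovered zeros outside the core. By a union bound, with probability $1-o(1)$ their number $u$ always satisfies $2(1-\eta)u\le F_0+\Lambda(u_1)+m$. This proves (iii). ∎

### 6.2 The plateau

*Proof of Theorem 2.* Pad $\mathbf G$ with zero lines to get $\mathbf A$. By (i), $\mathbf A$ has an exact factorization of order $aq\le n$ and length $O(an\log n)$, as required.

Let $H_1$ consist of the whole $m$-by-$m$ block, and let $z$ be the number of zeros in the block. By (ii), $L(\mathbf A,H_1)=(h(1/4)+o(1))m^2$.

The factorization $H_1$ is error-optimal. Indeed, a better rectangle could be taken inside the block, and would have area at least $0.49m^2$. It would omit fractions $\alpha,\alpha'\le0.51$ of the rows and columns. Among the omitted entries, the ones would outnumber the zeros by at least $(0.49(\alpha+\alpha')-\alpha\alpha')m^2\ge0$, so it would not be better.

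Adding an empty factor costs $2\log n$ bits. It therefore suffices to rule out a proper $H$ of order at most $c+1$ with
$$D:=F(H)+R(H)-F(H_1)-R(H_1)<0.$$
Suppose such an $H$ leaves $u_0$ zeros and $u_1$ ones of the block uncovered, and covers $v$ entries outside it. Let its factors, restricted to the lines of the block, have sizes $s_i$-by-$t_i$.

*The error code.* Properness gives $n^2-|M|\ge n^2/3$. Hence
$$\log\binom{n^2-|M|}{u_1}\ge\Lambda(u_1)+u_1\log\frac{p^2}{3\mathrm e}.$$
Since $R(H)\le m^2$ and $P$ is large, $u_1\le m^2/100$. Then (iii) gives $u_0\le m^2/10$.

Pass from the block to $M$ by deleting $u_1$ ones and $u_0$ zeros, and then adding $v$ zeros. At least $0.7m^2$ ones remain covered throughout. Consider the term $\log\binom{|M|}{e^-}$.

- Deleting a one lowers it by less than $0.6$.
- Deleting a zero lowers it by at most $\log(m^2/(z-u_0))\le3$.
- Each of the first $m^2$ additions raises it by at least $1/2$, and later additions do not lower it.

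The term $\log|M|+\log(n^2-|M|)$ falls by $O(m^{-2})$ per deletion. The additions together do not lower it, because $|M|\le2n^2/3$. Altogether,
$$R(H)-R(H_1)\ge\Lambda(u_1)+u_1\log p+\tfrac12\min\{v,m^2\}-\kappa u_0,\tag{6.2}$$
where $\kappa=\log(m^2/(z-u_0))+O(m^{-2})\le4$.

We have $F(H_1)\le2m\log(\mathrm ep)$ and $u_0\le7u_1+2m\Delta$. So (6.2) and $D<0$ force $u_0,u_1,v=O(m\Delta)=o(\eta m^2)$. By (ii), it follows that $\kappa\le2+\eta$.

For a side $S$, put $\sigma(S)=\min\{|S^\circ|,3m\}$. Let $\mu$ be the sum of $\sigma$ over all sides of all factors.

*Case 1: $\mu\ge2.01m$.* If a side $S$ has $s$ lines in the block, then
$$\binom n{|S|}\ge(n/\sigma)^\sigma\qquad\text{and}\qquad\binom ms\le\min\{(3\mathrm em/\sigma)^\sigma,\ m^\sigma\}.$$
Thus $F(H)\ge F_0+\mu\log(p/(3\mathrm e))$ and $\eta F_0\le\mu$. Also $\eta\Lambda(u_1)\le3u_1$. Now (iii) gives
$$\kappa u_0\le28u_1+(1+2\eta)(F_0+\Lambda(u_1)+m)\le F_0+\Lambda(u_1)+34u_1+2\mu+2m.$$
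Together with (6.2), for large $P$ this yields
$$D\ge\mu\log\frac p{12\mathrm e}-2m\log(2\mathrm ep)>0.$$

*Case 2: $\mu<2.01m$.* Now $\sigma(S)=|S^\circ|$ for every side. Call a line *long* if it belongs to a factor whose opposite side is wide. A long line has at least $n/3$ covered entries outside the block, so there are at most $6v/n=o(m)$ long lines.

The factors with two narrow sides therefore cover $(1-o(1))m^2$ entries of the block. For them,
$$\sum s_it_i\le\frac\mu4\max(s_i+t_i).$$
So one of them, say the first, has $s_1+t_1\ge1.98m$. All other narrow sides have total size at most $0.03m$.

The first factor misses $d=2m-s_1-t_1$ lines of the block. A missed line that is not long has at most $0.03m$ covered entries, and so at least $0.7m$ uncovered ones. Hence $dm\le3u_1+6v/p$. Moreover $u_0\le dm$ and $F(H)\ge F(H_1)-d\log n$. By (6.2),
$$D\ge u_1\log p+v/2-5dm\ge u_1(\log p-15)+v(1/2-30/p)\ge0.$$

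Both cases contradict $D<0$. ∎

### 6.3 An upper bound

For polylogarithmic patience, Theorem 2 is tight up to polylogarithmic factors.

**Proposition 1.** *For every matrix and every $1\le c\le n$, we have $\min_{k\le c}g(k)=O(n\log n/\sqrt c)\cdot\mathrm{OPT}$.*

*Proof.* Let $W=\mathrm{OPT}$. By the proof of Lemma 2, $\mathbf A$ is constant outside $4W$ lines. So $g(1)=O(Wn\log n)$, which settles $c<4$. The bound $g(1)=O(n^2)$ settles $W\ge n\sqrt c/8$.

Otherwise apply Lemma 1 with $\theta=\lceil n/(2\sqrt c)\rceil$. It gives $k\le3+W/\theta\le c$ and $\mathrm{err}_k\le2\theta W$. By Lemma 2,
$$g(k)=O(nW/\theta+\theta W\log n)=O(Wn\log n/\sqrt c).\qquad∎$$

## 7 The Shapes of the Curves

A continuous function $\varphi:[0,1]\to[0,1]$ is a *shape of $f$* if, for every $\varepsilon>0$, there are an $n$-by-$n$ matrix, an integer $K\in[1/\varepsilon,n]$ and a scale $Z\ge K\log n/\varepsilon$ such that
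$$|f(k)/Z-\varphi(k/K)|\le\varepsilon\qquad\text{for all }\varepsilon K\le k\le K.$$
The condition on $Z$ makes the fixed charge of $2\log n$ bits per factor negligible. Shapes of $g$ are defined in the same way.

**Theorem 3.** *(a) The shapes of $f$ are exactly the continuous non-increasing functions $[0,1]\to[0,1]$. (b) Every continuous function $[0,1]\to[0,1]$ is a shape of $g$.*

### 7.1 Shortest descriptions

*Proof of Theorem 3(a).* Empty factors give $f(k')\le f(k)+2K\log n$ for $k\le k'\le K$. So every shape is non-increasing.

For the converse, fix a large $J$. Choose rationals $1\ge\varphi_0>\dots>\varphi_J>\varphi_{J+1}=0$, with $\varphi_j$ close to $\varphi(j/J)$ for $j\le J$. We use three further integers: $\lambda$ is large, $s$ is large in terms of $\lambda$, and $m$ is large in terms of both and suitably divisible. All $o(1)$ terms refer to this order of limits. Put
$$n=4m,\qquad\gamma=2^{-\lambda},\qquad K=Js,\qquad Z=\lambda\gamma m^2.$$

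Label $m$ rows by the vectors $x\in\{0,1\}^{(J+1)s}$, using each equally often. For $1\le j\le J+1$, label $(\varphi_{j-1}-\varphi_j)m$ columns of *type $j$* by the tuples $y\in[js]^\lambda$, using each equally often. The entry is $x_{y_1}\vee\dots\vee x_{y_\lambda}$. Within each type, the zeros have density $(1+o(1))\gamma$. Pad the matrix with zero lines.

It suffices to show that for $(i-1)s<k\le is$,
$$\varphi_i-o(1)\le f(k)/Z\le\varphi_{i-1}+o(1).$$

For the upper bound, cover the types below $i$ exactly, with one factor per coordinate. Cover all other types by a single rectangle. The factors cost $O(Kn)=o(Z)$ bits. The $(\varphi_{i-1}+o(1))\gamma m^2$ covered zeros cost at most $\lambda+O(1)$ bits each.

For the lower bound, take a proper factorization of order $k$ and length at most $2Z$. At least $7m^2$ entries are uncovered, so each uncovered one costs at least a bit. Thus $e^+\le2\lambda\gamma m^2$.

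We claim that in each type $j>i$, only $o(\gamma m^2)$ zeros of labeled rows are uncovered. Given the claim, at least $(\varphi_i-o(1))\gamma m^2$ zeros and $\varphi_0m^2/2$ ones are covered. Then $\log\binom{|M|}{e^-}\ge(\varphi_i-o(1))Z$, as required.

To prove the claim, put $D=js\ge k+s$ and truncate the row labels to $D$ coordinates. Let $\nu$ be the uniform measure on the columns of type $j$, and let $N_x$ be the set of those that are zero in row $x$. Fix $0<\delta<1/2$ with $h(\delta)<1/(J+1)$.

Call $x$ *balanced* if its fraction of zero coordinates is within $1/\lambda$ of $1/2$. A balanced $x$ has $\nu(N_x)\le\mathrm e^2\gamma$. Two balanced labels at Hamming distance at least $\delta D$ satisfy
$$\nu(N_x\cap N_{x'})\le(1/2+1/\lambda-\delta/2)^\lambda\le\gamma\,\mathrm e^{2-\delta\lambda}.$$

Fix a column set $Q$ with $\nu(Q)\le\lambda^2\gamma$. Say that a balanced $x$ *fits* $Q$ if $\nu(Q\cap N_x)\ge\gamma/\lambda$. If $2\lambda^3$ labels at pairwise distance at least $\delta D$ all fit $Q$, inclusion–exclusion gives
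$$\nu(Q)\ge2\lambda^2\gamma-2\lambda^6\gamma\,\mathrm e^{2-\delta\lambda}>\lambda^2\gamma,$$
a contradiction. So the labels that fit $Q$ lie in $2\lambda^3$ Hamming balls of radius $\delta D$.

The uncovered type-$j$ columns of a row form one of at most $2^k$ sets. The fraction of rows that fit their own uncovered set is therefore at most
$$2^k\cdot2\lambda^3\cdot2^{(h(\delta)-1)D}\le2\lambda^3\,2^{h(\delta)D-s}=o(\gamma).$$
The fraction of unbalanced rows is also $o(\gamma)$.

A balanced row whose uncovered set has measure above $\lambda^2\gamma$ contains $\Omega(\lambda^2\gamma m)$ uncovered ones. There are thus $O(m/\lambda)$ such rows, each with $O(\gamma m)$ zeros of type $j$. Every remaining row has at most $\gamma m/\lambda$ uncovered zeros of type $j$. This proves the claim. ∎

### 7.2 Minimum-error factorizations

*Proof of Theorem 3(b).* Fix a large $J$ and put $b=J^2$. We view rows as sets of columns. Take $b$ gadgets on disjoint columns. The column set $V$ of a gadget consists of $b$ single columns and three pairs $X_1,X_2,X_3$. Fix $x\in X_3$.

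We build a list of rows. It starts with the set $V$ of every gadget, followed by the singletons of all single columns. A gadget then moves through the following states as rows are appended.

| State | Rows appended | Boolean rank of the gadget |
|---|---|---|
| fresh | none | $b+1$ |
| rising | $X_1$ | $b+2$ |
| high | $X_2,\ X_3$ | $b+3$ |
| spent | $V\setminus\{x\}$ | $b+4$ |

To check the ranks, note that each singleton and each listed pair needs a factor inside it. In the first two states, $V$ needs one more. In the last state, $X_3$ needs a factor containing $x$, and $V\setminus\{x\}$ needs one containing the other element of $X_3$ but not $x$. The listed rows themselves give matching factorizations, with $V$ left out in the last two states.

A *filler* step appends a singleton in a new column. Every filler and every change of state raises the rank of the list by one.

Build the list in phases $j=1,\dots,J$. In phase $j$, make gadgets high or spent, one gadget at a time, moving the number of high gadgets monotonically to $\lfloor J\varphi(j/J)\rfloor$. Then take $s$ filler steps, where $s$ is large in terms of $J$. Let $K$ be the final rank. For each $k$ from $b(b+1)$ to $K$, some step ends a prefix of rank $k$. Let $N(k)$ be the number of high gadgets at that point.

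Give each row $V$ multiplicity $\lfloor n/(2b)\rfloor$. Give every other row a multiplicity, independent of $n$, that exceeds the total number of ones in all copies of later rows. Pad with zero lines to size $n$-by-$n$, and let $n\to\infty$.

An error-optimal factorization of order $k$ fits the prefix of rank $k$ exactly, since an error in every copy of a prefix row would cost more than ignoring all later rows. All $k$ factors are needed for the prefix. So each has its columns inside one gadget or filler, and each gadget receives as many factors as its rank.

The rows of a factor are copies of its own gadget's $V$, together with a bounded number of others. Put $Y=\log\binom n{\lfloor n/(2b)\rfloor}=\Theta(n)$. Every factor costs at most $Y+O(\log n)$ bits. It costs $Y\pm O(\log n)$ if it contains all copies of $V$, and $O(\log n)$ if it contains none.

In a high gadget, the factors must be the $b+3$ disjoint rows, and every copy of $V$ uses all of them. In a fresh or spent gadget we can arrange, without adding errors, that $V$ uses at most two factors.

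- In a spent gadget, take the listed rows other than $V$ as factors, and write $V=(V\setminus\{x\})\cup X_3$.
- In a fresh gadget, the only non-singleton factor contains $X_1\cup X_2\cup X_3$. It helps no row except $V$ and $V\setminus\{x\}$, and the latter, if present, has at least one error. Enlarge this factor to $V$ and let those rows use it alone.

At most one gadget is rising, and the error is bounded independently of $n$. Hence
$$g(k)=(bN(k)+O(b))\,Y+O(\log n),$$
with an absolute constant in $O(b)$. Taking $Z=JbY$ gives $g(k)/Z=N(k)/J+O(1/J)$ for large $n$.

As $s$ grows, the share of $[1,K]$ taken by each phase tends to $1/J$. Within phase $j\ge2$, the value $N(k)$ stays between the targets of phases $j-1$ and $j$. The result follows from the uniform continuity of $\varphi$. ∎

## 8 Discussion

Theorem 1 gives the error heuristic a guarantee, and shows that even exact error minimization cannot do better. Theorem 2 shows that a better optimizer does not repair early stopping. It also applies to local search over proper factorizations. A search that accepts only improvements, and adds at most $c$ factors per move, can never leave the one-block model. By Theorem 3(b), the curve $g$ can have any number of valleys, so the encoding alone does not justify binary search.

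These are worst-case, asymptotic statements, and the constants in Section 6 are very large. They do not contradict the experiments of Miettinen and Vreeken. They show that the regularity observed there is not guaranteed by the score.

One gap remains. Ignoring logarithmic factors, the loss from patience $c$ lies between $n/c$ and $n/\sqrt c$ in the range of Theorem 2. We have not determined the exact dependence on $c$.

## 9 Conclusion

We analyzed the two shortcuts in MDL model order selection for square matrices and proper factorizations. With ideal tie-breaking, minimizing error loses a worst-case factor of $\Theta(\sqrt{n/\log n})$ under all six encodings. Under Typed XOR DtM, stopping with polylogarithmic patience can lose a nearly linear factor, and neither description length curve need be close to convex. Finding natural conditions on the data under which the shortcuts are safe remains open.
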